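\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\allowdisplaybreaks[4]

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{example}{\textbf{Example}}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\all}{\mathrm{all}}

\title{The Library Reduction Conjecture for PIR with Private Side Information: A Counterexample and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user holds $M$ of the $K$ files of a distributed library and wants $P$ others, while hiding both index sets from the servers. Shariatpanahi, Jafari Siavoshani and Maddah-Ali conjectured that, in every private information retrieval (PIR) problem, the resulting capacity equals the capacity for $K-M$ files and no side information. We disprove this conjecture and find exactly the parameters for which it holds in all systems of the following kind. Every file is stored separately with the same arbitrary code, the collusion pattern is arbitrary, the user sends one round of queries that are independent of the file contents, and the error probability vanishes. If $P\ge (K-M)/2$, the conjecture holds in every such system. If $P<(K-M)/2$ and $M\ge1$, there are a linear storage code and a pattern of colluding pairs for which the capacity is strictly smaller than conjectured. The converse covers nonlinear schemes and uses the Zhang--Yeung inequality. We also show that, for linear storage codes, the two capacities always differ by a factor smaller than $\mathrm{e}$.
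\end{abstract}

\section{Introduction}
In private information retrieval (PIR), a user downloads files from a group of servers that must not learn which files were requested \cite{Chor}. Sun and Jafar \cite{SJ} found the capacity, that is, the largest number of requested symbols per downloaded symbol, for replicated and non-colluding servers. Later work treated colluding servers \cite{SJT,Yao}, coded storage \cite{BUcoded}, requests for several files \cite{BUmulti}, and combinations of these features \cite{SJMDS,Disguise,SunZhang}. Each of these models has needed its own analysis.

Kadhe \emph{et al.} \cite{Kadhe} introduced PIR with private side information. Here the user already has $M$ of the $K$ files and must hide their indices together with the request. For one server, the capacity is that of a library of $K-M$ files. Chen, Wang and Jafar \cite{CWJ} proved the same for replicated servers of which any $T$ may collude. Shariatpanahi, Jafari Siavoshani and Maddah-Ali \cite{SSM} obtained it for $P$ requested files and replicated non-colluding servers, when $P\ge (K-M)/2$ or $P$ divides $K-M$. They then conjectured that this \emph{library reduction} holds in every PIR problem. A user who announces the indices of the side information faces exactly a library of $K-M$ files. The conjecture therefore says that hiding these indices is always free, and it would transfer every PIR capacity result to the setting with side information.

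In this paper we settle the conjecture for the class of systems in which every file is stored separately with one arbitrary code and the collusion pattern is arbitrary. We consider single-round schemes with vanishing error whose queries are independent of the file contents. For $M\ge1$ we show that
\begin{quote}
\emph{library reduction holds in every system if and only if the user requests at least half of the files that it does not have.}
\end{quote}
The positive part is a black-box conversion of schemes, so it also applies where the capacity is unknown. The negative part gives a counterexample for every remaining choice of $(K,P,M)$, beginning with $(4,1,1)$. These counterexamples have linear storage and coalitions of at most two servers, and the converse applies to nonlinear schemes. Finally, with linear storage, hiding the side information always costs less than a factor $\mathrm{e}$.

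Section~\ref{Sec:Setup} defines the model and Section~\ref{Sec:Main} states the results. Section~\ref{Sec:Ach} contains the schemes, including the construction of the counterexample, and Section~\ref{Sec:Conv} contains the lower bounds. Section~\ref{Sec:Concl} lists what remains open.

\section{Problem Setup}\label{Sec:Setup}
A \emph{system} $\Sigma$ with $N$ servers consists of a finite field $\F$, a block size $\ell$, storage maps $g_1,\ldots,g_N$ defined on $\F^\ell$, and a family $\mc T$ of subsets of $[1:N]$ called \emph{coalitions}. We assume that $(g_1,\ldots,g_N)$ is injective and that $\mc T$ contains all singletons. The system is \emph{linear} if every $g_j$ is $\F$-linear. Each of the files $W_1,\ldots,W_K$ consists of $L$ blocks, and all blocks are independent and uniform on $\F^\ell$. Server $j$ stores the image under $g_j$ of every block. Thus one system can hold a library of any size. Entropies are taken to the base $|\F|$.

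The user has $W_{\mc S}$ and wants $W_{\mc P}$, where $\mc S,\mc P\subseteq[1:K]$ are disjoint, $|\mc S|=M$ and $|\mc P|=P\ge1$. Throughout, we write
\[
n\triangleq K-M,\qquad \mc R\triangleq[1:K]\setminus(\mc P\cup\mc S).
\]
The user draws queries $Q=(Q_1,\ldots,Q_N)$ from a finite set, with a distribution that depends on $(\mc P,\mc S)$, independently of the file contents.\footnote{The schemes of \cite{CWJ,SSM} have this property. The model of \cite{CWJ} formally also allows queries that depend on the values of $W_{\mc S}$. Our converse does not address such queries.} Server $j$ returns an answer $A_j$, which is an arbitrary function of $Q_j$ and its stored data. We write $A=(A_1,\ldots,A_N)$. The \emph{privacy constraint} is that, for every $T\in\mc T$, the distribution of $(Q_j)_{j\in T}$ does not depend on $(\mc P,\mc S)$. The user decodes $W_{\mc P}$ from $(A,Q,W_{\mc S})$. The \emph{load} of a scheme is
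\[
\frac{1}{P\ell L}\sum_{j=1}^N H(A_j\mid Q_j).
\]
Let $D_\Sigma(K,P,M)$ be the infimum of all $d$ for which there are private schemes with load at most $d$ and arbitrarily small error probability for all $(\mc P,\mc S)$. The length $L$ is unrestricted. The capacity is $1/D_\Sigma(K,P,M)$, and the conjecture of \cite{SSM} reads
\begin{equation}\label{eq:conj}
D_\Sigma(K,P,M)=D_\Sigma(K-M,P,0).
\end{equation}

Given any scheme, the user can draw a uniform permutation of the file labels, include it in all queries, and run the scheme on the relabeled library. This preserves privacy and load, and does not increase the largest error probability. We call the resulting scheme \emph{symmetric}.

\section{Main Result}\label{Sec:Main}
Our main result determines when \eqref{eq:conj} holds in all systems.

\begin{thm}\label{thm:main}
Consider the model of Section~\ref{Sec:Setup}, with $M\ge1$ and $1\le P\le K-M$.
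\begin{enumerate}
\item[(a)] If $P\ge\frac{K-M}{2}$, then \eqref{eq:conj} holds for every system $\Sigma$.
\item[(b)] If $P<\frac{K-M}{2}$, then over every finite field there is a linear system $\Sigma$, whose coalitions have at most two servers, such that
\[
D_\Sigma(K,P,M)>D_\Sigma(K-M,P,0).
\]
The system depends only on $K-M$, $P$ and the field.
\end{enumerate}
\end{thm}

Part (a) extends the first regime of \cite{SSM}, under vanishing error, to all storage codes and collusion patterns. For example, Sun and Jafar \cite{SJMDS} found the capacity $(N^2-N)/(2N^2-3N+T)$ for one of two files stored with the single parity-check code, when any $T$ servers collude. By part (a), the same system has this capacity whenever $K-M=2$ and $P=1$.

In part (b), the scheme for $K-M$ files is linear, makes no errors and has answers of fixed length. The strict inequality therefore also holds under the conventions of \cite{SSM}, where decoding is exact and the load is measured by $\sum_jH(A_j)$.

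The second theorem limits how badly the conjecture can fail.

\begin{thm}\label{thm:bounds}
In the model of Section~\ref{Sec:Setup}, with $n=K-M\ge P$, every system satisfies
\begin{equation}\label{eq:overhead}
D_\Sigma(n,P,0)\le D_\Sigma(K,P,M)\le 1+\max\Big\{1,\frac{n-P}{P}\Big\}\big(D_\Sigma(n,P,0)-1\big).
\end{equation}
Every linear system also satisfies
\begin{equation}\label{eq:factor}
D_\Sigma(K,P,M)<\mathrm{e}\,D_\Sigma(n,P,0).
\end{equation}
\end{thm}

Theorem~\ref{thm:main}(a) is the case $n\le 2P$ of \eqref{eq:overhead}.

\section{The Achievability Proof}\label{Sec:Ach}
We begin with an example of the conversion behind \eqref{eq:overhead}.

\begin{example}
Take two non-colluding servers that store the whole library, and let $P=1$ and $K-M=2$. Cut every file into two halves. The user asks Server~1 for a random half of each file. It asks Server~2 for the other half of the requested file and for the same half of every other file. Each server sees $K$ independent uniform choices, so the queries are private. Given the side information, the answers contain only three unknown halves. If the servers compress their answers by random binning, the load tends to $3/2$. This is the optimal load for two files \cite{SJ}. \hfill$\square$
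\end{example}

Separate queries for each file, followed by compression, appear in the schemes of \cite{SJMDS,Disguise}. We will extract such queries from an arbitrary scheme. The compression step is the following lemma, which is a random-binning form of the outer MDS code of \cite{CWJ,SSM}. The proofs of all lemmas are in the Appendix.

\begin{lemma}\label{lem:bin}
Suppose that private queries and their answers satisfy, for all $(\mc P,\mc S)$,
\[
H(A\mid Q,W_{\mc P},W_{\mc S})\le \alpha P\ell L,\qquad H(W_{\mc P}\mid A,Q,W_{\mc S})\le\gamma P\ell L .
\]
Then $D_\Sigma(K,P,M)\le1+\alpha+NK\gamma$.
\end{lemma}

\subsection{A Scheme for Every System}
We prove the upper bound in \eqref{eq:overhead}. If $n=P$, let every server answer with all of its data. Lemma~\ref{lem:bin} then applies with $\alpha=\gamma=0$.

Let $n>P$. Take a scheme of load at most $d$ for $n$ files $V_1,\ldots,V_n$ of $L$ blocks, without side information. By Fano's inequality, every request $\mc P'$ satisfies
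\begin{equation}\label{eq:base}
H(V_{\mc P'}\mid A,Q)\le\gamma_0P\ell L,\qquad H(A\mid Q,V_{\mc P'})\le(d-1+\gamma_0)P\ell L,
\end{equation}
where $\gamma_0$ tends to $0$ with the error probability.

Put $\rho=\min\{P,n-P\}$, and let each of the $K$ real files consist of $\rho$ pieces of $L$ blocks. For each $k\in[1:K]$ the user runs an independent copy of the given scheme on a virtual library. Its files $V_1,\ldots,V_\rho$ are the pieces of $W_k$. Its other files are uniform dummy files, which the user draws and sends to all servers. The virtual request is $[1:P]$ if $k\in\mc P$, and $[\rho+1:\rho+P]$ otherwise.

A coalition's view of a run does not depend on the virtual request, so the new queries are private. Given the queries and $W_{\mc P\cup\mc S}$, only the $n-P$ runs with $k\in\mc R$ have unknown answers. In these runs all virtually requested files are dummies, so \eqref{eq:base} bounds the entropy of each by $(d-1+\gamma_0)P\ell L$. In a run with $k\in\mc P$, all pieces of $W_k$ are requested. Since the files now have $\rho L$ blocks, Lemma~\ref{lem:bin} applies with
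\[
\alpha=\frac{n-P}{\rho}(d-1+\gamma_0),\qquad\gamma=P\gamma_0 .
\]
Letting $\gamma_0\to0$ and $d\to D_\Sigma(n,P,0)$ gives the bound.

\subsection{A Scheme for Every Linear System}
We prove \eqref{eq:factor}. By \eqref{eq:overhead} we may assume $n\ge2$. As in \cite{Kadhe}, we add files together to form super-files, but here the grouping does not depend on $(\mc P,\mc S)$.

Take a scheme of load at most $d$ for $n$ files. By repeating it a bounded number of times, we may assume $|\F|^L\ge n^K$. View $L$ blocks as one vector of length $\ell$ over the extension of $\F$ of degree $L$. Let each real file consist of $B=n^{M+1}(n-1)^{n-1}$ such vectors. Encode them with a Reed--Solomon code of dimension $B$ into $n^K$ vectors $\tilde W_k(\varphi)$, indexed by the maps $\varphi:[1:K]\to[1:n]$.

For each $\varphi$, run an independent copy of the scheme. Its $i$-th virtual file is $\sum_{k:\varphi(k)=i}\tilde W_k(\varphi)$ plus a uniform dummy file sent to all servers. By linearity, each server can compute its stored version of these files. The virtual request is any $P$-set containing $\varphi(\mc P)$. Privacy holds as before.

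For $k\in\mc P$, the user obtains $\tilde W_k(\varphi)$ whenever no other file outside $\mc S$ is mapped to $\varphi(k)$. This happens for exactly $B$ maps, so $W_k$ can be decoded. The error probability grows by a factor of at most $n^K$. The load is at most $dn^K/B=d\,(\frac{n}{n-1})^{n-1}$, and $(\frac{n}{n-1})^{n-1}<\mathrm{e}$.

\subsection{The Counterexample System for $P<\frac{K-M}{2}$}\label{Sec:System}
Fix $n\ge2P+1$ and put
\[
m=41n,\qquad\beta_X=1,\qquad\beta_Y=nm,\qquad\beta_Z=2nm .
\]
Let $\nu$ be a large multiple of $P$. The system has $\nu$ identical \emph{clusters} of servers and some servers outside the clusters. Servers of the same \emph{type} store the same data. The types in
\[
\mc G=\{Y_1,Y_2\}\cup\{X_{i,t}:i\in\{1,2\},\ t\in[1:Pm]\}
\]
are called \emph{padded}. For $\tau\in\mc G$, let $\beta_\tau$ be $\beta_X$ or $\beta_Y$ according to the letter of $\tau$.

A block consists of \emph{parts} $a,u,v,b,c$ and $e_\tau,p_\tau$ for $\tau\in\mc G$. Their lengths are given by
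\begin{equation}\label{eq:sizes}
P\ell_a=P\ell_u=P\ell_v=\nu(2+2Pm)\beta_X,\quad P\ell_b=5\nu\beta_Y,\quad P\ell_c=4\nu\beta_Z,\quad P\ell_{p_\tau}=\nu^2\beta_\tau .
\end{equation}
The pad $e_\tau$ is as long as the vector to which it is added in the following table, which defines the storage.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|c|c}
Type & Stored data & Servers per cluster & Servers outside\\\hline
$X_0$ & $a$ & $2$ & $1$\\
$Y_0$ & $u,\ b$ & $3$ & $1$\\
$Z$ & $v,\ c$ & $4$ & $1$\\
$\tau=X_{i,t}$ & $(a+u,\,b)+e_\tau,\ \ p_\tau$ & $1$ & $0$\\
$\tau=Y_i$, $i=1,2$ & $(u+v,\,b,\,c)+e_\tau,\ \ p_\tau$ & $1$ & $0$\\
$E_\tau$, $\tau\in\mc G$ & $e_\tau,\ p_\tau$ & $0$ & $\nu^2+1$\\
$U$ & $u,\ v,\ (e_\tau)_{\tau\in\mc G}$ & $0$ & $\nu^2+1$
\end{tabular}
\end{center}

In each cluster, one server of type $Z$ is marked $Z^*$. The coalitions are the singletons and, inside each cluster, the pairs
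\[
\{Z^*,Y_i\}\quad\text{and}\quad\{Y_i,X_{i,t}\},\qquad i\in\{1,2\},\ t\in[1:Pm].
\]
Call this system $\Sigma_\nu$, let $\ell$ be the total length of a block, and put
\[
\Delta=\beta_X+\beta_Y+\beta_Z+\sum_{\tau\in\mc G}\beta_\tau .
\]
Note that $\Delta$ does not depend on $\nu$.

\subsection{A Scheme for $\Sigma_\nu$ without Side Information}\label{Sec:Scheme}
We show that, for fixed $n$ and $P$,
\begin{equation}\label{eq:upper}
D_{\Sigma_\nu}(n,P,0)\le1+\frac{\Delta+O(1/\nu)}{P\ell}.
\end{equation}

We use a standard device \cite{Chor,Shah}. Suppose that several servers store a vector $z$, and let $\Phi$ be a uniform matrix with $\beta$ rows. One reference server returns $\Phi z$. Every other server returns $(\Phi+S)z$, where its own matrix $S$ selects $\beta$ new requested symbols. We call $\Phi+S$ a \emph{shift} of $\Phi$. Each shift is uniform, and the download exceeds the number of retrieved symbols by $\beta$.

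Take $L=\nu^2$. The user first applies this device to the servers of type $U$, and retrieves the parts $u,v,e_\tau$ of the requested files. These parts have $O(\nu)$ symbols per block, so the excess download is $O(\nu)$ in total, or $O(1/\nu)$ per block. The rest of the scheme is repeated independently for each block. Below, $a,u,v,\ldots$ denote the corresponding parts of all $n$ files, stacked into one column.

\emph{Random matrices.} Draw independent uniform matrices $\Psi$, $\Phi$ and $\Pi_\tau$, with $\beta_Z$, $\beta_Y$ and $\beta_\tau$ rows, acting on $c$, $b$ and $p_\tau$. Their reference servers are the outside server of type $Z$, the outside server of type $Y_0$, and one server of type $E_\tau$. Assign shifts of $\Psi$ to the other $4\nu$ servers of type $Z$. Assign shifts of $\Phi$ to the $5\nu$ servers of types $Y_0,Y_1,Y_2$ in the clusters. Assign shifts of $\Pi_\tau$ to the other $\nu^2$ servers of type $E_\tau$. By \eqref{eq:sizes}, the shifts can be chosen to select every requested symbol of $c$, $b$ and $p_\tau$ exactly once.

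For each file $k$, draw three more independent uniform invertible matrices, of orders $\ell_a$, $2m$ and $m$. Cut the first into $G_k^1,\ldots,G_k^\nu$, with $2m$ rows each, and $G_k^0$, with $2\nu/P$ rows. Cut the second into $F_k^1$ and $F_k^2$, with $m$ rows each. Call the third $\Lambda_k$, and call its first row $\lambda_k$.

For $d\ge2$, the affine span of $\F^d\setminus\{0\}$ is $\F^d$. We can therefore fix a basis $w_1,\ldots,w_{Pm}$ of $(\F^m)^{\mc P}$, and affinely independent points $w'_0,\ldots,w'_{2\nu}$ of $(\F^{2\nu/P})^{\mc P}$, all of whose components $w_{t,k}$ and $w'_{j,k}$ are nonzero row vectors. For $\kappa\in[1:\nu]$, define block-diagonal matrices $G^\kappa,F^i$ and a row vector $\omega^t$ whose $k$-th blocks are, respectively,
\[
G_k^\kappa,\ F_k^i,\ w_{t,k}\Lambda_k\quad\text{if }k\in\mc P,\qquad\qquad G_k^1,\ F_k^1,\ \lambda_k\quad\text{if }k\notin\mc P .
\]

\emph{Answers.} Consider cluster $\kappa$; outside servers use $\kappa=1$. A prime denotes the server's own copy of $\Psi$, $\Phi$ or $\Pi_\tau$. Let $\Psi^*$ and $\Phi^i$ be the shifts assigned to $Z^*$ and $Y_i$ in this cluster. Define the linear maps
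\begin{align*}
Z&:\quad G^\kappa v+\Psi'c, &
Y_i&:\quad F^i\big(G^\kappa(u+v)+\Psi^*c\big)+\Phi^ib,\\
Y_0&:\quad F^1G^\kappa u+\Phi'b, &
X_{i,t}&:\quad \omega^t\big(F^iG^\kappa(a+u)+\Phi^ib\big).
\end{align*}
Servers of types $Z$ and $Y_0$ return these values. For a padded type $\tau$, call the displayed map $\mathsf L_\tau^\kappa$. The server applies $\mathsf L_\tau^\kappa$ to its padded vector and adds $\Pi_\tau p_\tau$. A server of type $E_\tau$ returns $\mathsf L_\tau^1e_\tau+\Pi_\tau'p_\tau$. The $j$-th server of type $X_0$, for $j\in[0:2\nu]$, returns
\[
\xi+\sum_{k\in\mc P}w'_{j,k}G_k^0a_k,\qquad\text{where }\ \xi=\sum_{k\notin\mc P}\lambda_kF_k^1G_k^1a_k .
\]
Each query is the coefficient matrix of the corresponding answer.

\emph{Privacy.} Fix $\kappa,i,t$ and one copy of each of $\Psi,\Phi,\Pi_\tau$. These copies and all blocks of $G^\kappa,F^i,\omega^t$ are independent. The copies are uniform, and each block is uniform among the matrices of full row rank of its size. The distribution of this collection therefore does not depend on $\mc P$. Apart from single servers of types $X_0$ and $U$, every coalition sees a fixed function of one such collection. A server of type $X_0$ sees an independent uniform nonzero vector for each file, and a server of type $U$ sees a uniform matrix.

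\emph{Decoding.} The user already has the requested parts $u,v,e_\tau$, and continues in four steps.
\begin{enumerate}
\item Differences between the answers of type $E_\tau$ give the requested parts $p_\tau$. The maps $\mathsf L_\tau^\kappa$ and $\mathsf L_\tau^1$ differ only on requested files. Hence the user can compute $\mathsf L_\tau^\kappa e_\tau+\Pi_\tau p_\tau$ and remove it from every padded answer.
\item The answers of type $Z$ agree on the unrequested files, so their differences give the requested parts $c$.
\item Subtracting $F^i$ times the answer of $Z^*$ from that of $Y_i$ leaves $F^iG^\kappa u+\Phi^ib$. These vectors and the answers of type $Y_0$ agree on the unrequested files, so their differences give the requested parts $b$.
\item Subtracting $\omega^t(F^iG^\kappa u+\Phi^ib)$ from the answer of $X_{i,t}$ leaves $\xi+\sum_{k\in\mc P}w_{t,k}\Lambda_kF_k^iG_k^\kappa a_k$. By affine independence, the answers of type $X_0$ give $\xi$ and $G_k^0a_k$ for $k\in\mc P$. Varying $t$, then $i$, then $\kappa$ gives all $G_k^\kappa a_k$, and hence the requested parts $a$.
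\end{enumerate}
By \eqref{eq:sizes}, the download in these steps exceeds the number of retrieved symbols by exactly $\Delta$ per block. This proves \eqref{eq:upper}.

\section{The Converse Proof}\label{Sec:Conv}
\subsection{The Converse Argument for Every System}
For $M\ge1$ we have
\begin{equation}\label{eq:mono}
D_\Sigma(K,P,M)\ge D_\Sigma(K-1,P,M-1).
\end{equation}
This is the dummy-file argument of \cite{CWJ}. A user facing $K-1$ files draws a uniform $K$-th file, sends it to all servers, adds its index to $\mc S$, and runs a scheme for $K$ files. Privacy and decodability are preserved, and the load does not increase. Iterating \eqref{eq:mono} gives the lower bound in \eqref{eq:overhead}. This completes the proofs of Theorem~\ref{thm:bounds} and Theorem~\ref{thm:main}(a).

\subsection{The Converse Argument for $P<\frac{K-M}{2}$}
By \eqref{eq:mono}, it suffices to treat $M=1$ and $K=n+1$. We show that there is $\varepsilon_0>0$, depending only on $n$ and $P$, such that
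\begin{equation}\label{eq:lower}
D_{\Sigma_\nu}(n+1,P,1)\ge1+\frac{\Delta+\varepsilon_0}{P\ell}\qquad\text{whenever }\nu\ge1/\varepsilon_0 .
\end{equation}
For large $\nu$, \eqref{eq:upper} and \eqref{eq:lower} prove Theorem~\ref{thm:main}(b).

The intuition is as follows. In Section~\ref{Sec:Scheme}, the $u$-terms of $Y_1$ and $Y_2$ consist of one piece per file. The two servers use the same pieces of the unrequested files and different pieces of the requested files. With one more file, $Z^*$ has no room to keep the files separate and must mix them as an MDS code does. Both $Y_1$ and $Y_2$ must follow this one mixing. Their agreement on the unrequested files then spreads to the requested files, which prevents decoding.

For the proof, let $1/\nu\le\varepsilon\le1$. Suppose that a symmetric private scheme satisfies
\begin{equation}\label{eq:assume}
\sum_jH(A_j\mid Q_j)\le(P\ell+\Delta+\varepsilon)L,\qquad H(W_{\mc P}\mid A,Q,W_{\mc S})\le\varepsilon L .
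\end{equation}
Fix $\mc P$ and $\mc S=\{s\}$, and put $\mc K=[1:K]$ and $\mc N=\mc P\cup\mc R$. We write $x\lesssim y$ if $x\le y+C\varepsilon$, where $C$ depends only on $n$ and $P$. In particular, $C$ does not depend on $\nu$ or $L$.

For a set $\mc A$ of servers, a set $\Gamma$ of part names and a set $J\subseteq\mc K$, define
\[
h_{\mc A}^\Gamma(J)=\frac1L\,H\big(A_{\mc A}\mid Q,\ \text{the whole library except the parts in $\Gamma$ of the files in $J$}\big).
\]
We omit $\Gamma$ when it contains all parts, and write ``$\all$'' for the set of all servers. The corresponding conditional entropy is $h^\Gamma_{\mc A|\mc B}=h^\Gamma_{\mc A\cup\mc B}-h^\Gamma_{\mc B}$.

\begin{lemma}\label{lem:basic}
The following properties hold.
\begin{enumerate}
\item[(i)] $h^\Gamma_{\mc A}(J)$ and $h^\Gamma_{\mc A|\mc B}(J)$ are nondecreasing in $\mc A$, $\Gamma$ and $J$, and subadditive in $\mc A$. Also, $h^\Gamma_{\mc A}(J)$ is subadditive in $J$.
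\item[(ii)] If $\mc A$ is a coalition, then $h^\Gamma_{\mc A}(J)$ is a concave function of $r=|J|$ alone. We denote it by $h^\Gamma_{\mc A}(r)$.
\item[(iii)] If $h^\Gamma_{\mc A|\mc B}(\mc K)\lesssim0$ and $J\subseteq J'$, then $h^\Gamma_{\mc A}(J')-h^\Gamma_{\mc A}(J)\lesssim h^\Gamma_{\mc B}(J')-h^\Gamma_{\mc B}(J)$.
\item[(iv)] If $\mc A$ consists of servers of types $X_{i,t}$, then $h^a_{\mc A}=h^u_{\mc A}$. If it consists of servers of types $Y_1,Y_2$, then $h^u_{\mc A}=h^v_{\mc A}$.
\end{enumerate}
\end{lemma}

Inside a cluster, put $\mc X_i=\{X_{i,t}:t\in[1:Pm]\}$, $\mc X=\mc X_1\cup\mc X_2$ and $\mc Y=\{Y_1,Y_2\}$. The next lemma shows that \eqref{eq:assume} forces the answer sizes used in Section~\ref{Sec:Scheme}. This is the purpose of the pads and of the multiplicities $2,3,4$.

\begin{lemma}\label{lem:sizes}
We have
\begin{equation}\label{eq:R}
h^a_\all(\mc R)\lesssim\beta_X,\qquad h^{u,b}_\all(\mc R)\lesssim\beta_Y,\qquad h^{v,c}_\all(\mc R)\lesssim\beta_Z .
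\end{equation}
Moreover, some cluster satisfies
\begin{equation}\label{eq:P}
h^a_{\mc X}(\mc P)\gtrsim2Pm,\qquad h^b_{Y_i}(P)\gtrsim\beta_Y\ \ (i=1,2),\qquad h^c_{Z^*}(P)\gtrsim\beta_Z .
\end{equation}
\end{lemma}

We work in this cluster from now on. Collusion lets us pass from the files in $\mc R$ to all $K$ files. This step uses the strict inequality $n>2P$.

\begin{lemma}\label{lem:tie}
For $i=1,2$,
\begin{equation}\label{eq:tie}
h^u_{Y_i}(K)\lesssim nm,\qquad h^v_{Z^*}(K)\lesssim2nm,\qquad h^u_{\mc X_i|Y_i}(\mc K)\lesssim0,\qquad h^v_{\mc Y|Z^*}(\mc K)\lesssim0 .
\end{equation}
In addition, $h^u_{Y_2|Y_1}(\mc R)\lesssim0$.
\end{lemma}

Put $\eta_i(r)=h^u_{Y_i}(r)$ and $y(J)=h^u_{\mc Y}(J)$.

\begin{lemma}\label{lem:profile}
For $i=1,2$, $0\le r\le K$ and $k\in\mc K$,
\[
\big|\eta_i(r)-m\min\{r,n\}\big|\lesssim n,\qquad y(\mc K)-y(\mc K\setminus\{k\})\lesssim n,\qquad y(\mc N)-y(\mc R)\gtrsim2Pm-1 .
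\]
\end{lemma}

We now derive a contradiction for small $\varepsilon$. The last claim of Lemma~\ref{lem:tie}, subadditivity and Lemma~\ref{lem:profile} give
\begin{align*}
y(\mc R)&\lesssim\eta_1(n-P)\lesssim(n-P)m+n,\\
y(\mc K)&\lesssim y(\mc N)+n\le y(\mc R)+\eta_1(P)+\eta_2(P)+n\lesssim(n+P)m+4n .
\end{align*}
Let $\mc J=\mc P\cup\{s\}$, so that $|\mc J|=P+1\le n$. Since $h^u_{Y_1|Y_2}(\mc J)\le h^u_{Y_1|Y_2}(\mc K)$, we have
\begin{equation}\label{eq:yJ}
y(\mc J)\le\eta_2(P+1)+y(\mc K)-\eta_2(K)\lesssim(2P+1)m+6n .
\end{equation}
For each $k\in\mc J$, subadditivity and Lemma~\ref{lem:profile} give
\begin{equation}\label{eq:yJk}
y(\mc J\setminus\{k\})\ge y(\mc K\setminus\{k\})-y(\mc R)\gtrsim y(\mc N)-n-y(\mc R)\gtrsim2Pm-2n .
\end{equation}

Zhang and Yeung \cite{ZY} proved that any four finite random variables satisfy
\begin{equation}\label{eq:ZY}
2I(C_1;C_2)\le I(C_3;C_4)+I(C_3;C_1,C_2)+3I(C_1;C_2\mid C_3)+I(C_1;C_2\mid C_4).
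\end{equation}
It was used in \cite{DFZ} to bound the capacity of a specially built network. By averaging, it also holds conditionally on a further variable. Fix $\theta\in\mc P$. Condition on $Q$ and on the whole library except the parts $u$ of the files in $\mc J$. Let $C_1,C_2$ be the answers of $Y_1,Y_2$, and let $C_3,C_4$ be the parts $u$ of $W_\theta,W_s$. Then $I(C_3;C_4)=0$. By \eqref{eq:yJ}, \eqref{eq:yJk} and Lemma~\ref{lem:profile},
\begin{align*}
\tfrac1LI(C_1;C_2)&=\eta_1(P+1)+\eta_2(P+1)-y(\mc J)\gtrsim m-8n,\\
\tfrac1LI(C_3;C_1,C_2)&=y(\mc J)-y(\mc J\setminus\{\theta\})\lesssim m+8n,\\
\tfrac1LI(C_1;C_2\mid C_3)&=\eta_1(P)+\eta_2(P)-y(\mc J\setminus\{\theta\})\lesssim4n,\\
\tfrac1LI(C_1;C_2\mid C_4)&=\eta_1(P)+\eta_2(P)-y(\mc J\setminus\{s\})\lesssim4n .
\end{align*}
Thus \eqref{eq:ZY} gives $2m-16n\lesssim m+24n$, that is, $m\lesssim40n$. Since $m=41n$, this says $n\le C\varepsilon$ for a constant $C=C(n,P)>0$.

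Consequently, \eqref{eq:assume} is impossible for $\varepsilon=\varepsilon_0\triangleq\min\{1,n/(2C)\}$. By Fano's inequality, the second condition in \eqref{eq:assume} holds once the error probability is small enough. The first condition must then fail, and this proves \eqref{eq:lower}.

\section{Conclusions}\label{Sec:Concl}
For separately coded files and single-round queries that are independent of the file contents, library reduction with $M\ge1$ holds in every system, under vanishing error, exactly when $P\ge(K-M)/2$. Outside this range, hiding one side-information file can strictly reduce the capacity. With linear storage the loss is always less than a factor $\mathrm{e}$.

The counterexample is a specially built system with many servers, and the gap proved for it is small. It uses both coded storage and overlapping coalitions. We leave open whether \eqref{eq:conj} holds for all non-colluding systems, including the replicated system of \cite{SSM} when $P<(K-M)/2$ does not divide $K-M$. The best constant in \eqref{eq:factor} is also open.

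\appendix
We prove the lemmas in the order in which they were stated.

\begin{proof}[Proof of Lemma~\ref{lem:bin}]
We use the Slepian--Wolf theorem \cite{SW} in the following form. Given many i.i.d.\ copies of a finite pair $(C,C')$, the copies of $C$ can be recovered with vanishing error from the copies of $C'$ and a uniformly random bin index of any rate above $H(C\mid C')$.

Make the scheme symmetric, which preserves both hypotheses. The numbers $R_j=H(A_j\mid A_1,\ldots,A_{j-1},Q,W_{\mc S})$ then do not depend on $(\mc P,\mc S)$. Repeat the scheme independently on many segments of long files. Server $j$ sends a bin index of its sequence of answers, at a rate slightly above $R_j$. For each $k\in[1:K]$, it also sends a bin index of its stored version of $W_k$, at a rate slightly above $\gamma P\ell L$. The user draws the binning functions independently of everything else and includes them in the queries, so privacy is preserved.

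The user recovers the answers of Servers $1,\ldots,N$ in turn. It then recovers every server's stored version of every requested file, and these determine $W_{\mc P}$. Finally, $\sum_jR_j=H(A\mid Q,W_{\mc S})\le(1+\alpha)P\ell L$, which gives the stated load.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The first sentence of (i) consists of basic properties of conditional entropy. For $J\subseteq J'$, the difference $L\big(h^\Gamma_{\mc A}(J')-h^\Gamma_{\mc A}(J)\big)$ is the mutual information between $A_{\mc A}$ and the $\Gamma$-parts of the files in $J'\setminus J$, given $Q$ and everything except the $\Gamma$-parts of the files in $J'$. It is therefore nondecreasing in $\mc A$. All parts are independent of one another and of $Q$, so conditioning on further parts can only increase it. Hence $h^\Gamma_{\mc A}$ is submodular in $J$. It vanishes at $J=\varnothing$, so it is subadditive.

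For (ii), note that $Q$ is independent of the library. We may thus condition on $Q_{\mc A}$ instead of $Q$. By privacy, the function $h^\Gamma_{\mc A}$ of the scheme before symmetrization does not depend on $(\mc P,\mc S)$. Symmetrization averages this one function over all relabelings of $J$. The result depends only on $|J|$, and submodularity makes it concave.

For (iii), monotonicity of the difference in $\mc A$ gives
\[
h^\Gamma_{\mc A}(J')-h^\Gamma_{\mc A}(J)\le h^\Gamma_{\mc A\cup\mc B}(J')-h^\Gamma_{\mc A\cup\mc B}(J)\le h^\Gamma_{\mc B}(J')+h^\Gamma_{\mc A|\mc B}(\mc K)-h^\Gamma_{\mc B}(J).
\]

For (iv), the answers of types $X_{i,t}$ depend on $a$ and $u$ only through $a+u$. Hence $Lh^a_{\mc A}(J)$ and $Lh^u_{\mc A}(J)$ both equal the entropy of $A_{\mc A}$ given $Q$, the sums $a+u$ of the files outside $J$, and all parts other than $a$ and $u$. The same argument applies to $u+v$.
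\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sizes}]
By \eqref{eq:assume},
\begin{equation}\label{eq:I}
h_\all(\mc R)=\tfrac1L\big(H(A\mid Q,W_s)-I(A;W_{\mc P}\mid Q,W_s)\big)\le\Delta+2\varepsilon .
\end{equation}
For a single server $j$, put $H_j=h_j(n-P)$. Then $H_j\le\Delta+2$. Since $P\le n-P$, we also have $h_j^\Gamma(P)\le H_j$ for every $\Gamma$. Let $\ell_\Gamma$ be the total length of the parts in $\Gamma$. The second condition in \eqref{eq:assume} gives
\begin{equation}\label{eq:deliver}
P\ell_\Gamma-\varepsilon\le h^\Gamma_\all(\mc P)\le\sum_jh_j^\Gamma(P),
\end{equation}
where only servers whose data involve a part in $\Gamma$ contribute.

For each type $\tau$, choose a server of that type with the largest $H_j$, and call this value $\hat H_\tau$. Put
\[
\delta_1=\beta_X-\hat H_{X_0},\quad\delta_2=\beta_Y-\hat H_{Y_0},\quad\delta_3=\beta_Z-\hat H_Z,\quad\sigma=\sum_{\tau\in\mc G}\max\{0,\hat H_\tau-\beta_\tau\}.
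\]

\emph{Step 1: these four quantities are small.} For $\Gamma=\{p_\tau\}$, \eqref{eq:deliver} gives $\nu^2\beta_\tau-\varepsilon\le(\nu^2+1)\hat H_{E_\tau}+\nu(\Delta+2)$. As $1/\nu\le\varepsilon$, we get
\begin{equation}\label{eq:E}
\hat H_{E_\tau}\gtrsim\beta_\tau .
\end{equation}
Take one server of each of the types $X_0,Y_0,Z$ and, for each $\tau\in\mc G$, one server of type either $\tau$ or $E_\tau$. The data of these servers are mutually independent, because each padded type has its own $e_\tau$ and $p_\tau$. Their answers are thus independent given $Q$ and the files outside $\mc R$. By \eqref{eq:I},
\[
\hat H_{X_0}+\hat H_{Y_0}+\hat H_Z+\sum_{\tau\in\mc G}\max\{\hat H_\tau,\hat H_{E_\tau}\}\lesssim\Delta .
\]
Together with \eqref{eq:E}, this gives $\sigma\lesssim\delta_1+\delta_2+\delta_3$.

Next apply \eqref{eq:deliver} to $\Gamma=\{a\}$, $\{a,b\}$ and $\{a,b,c\}$. The contributing servers are those with letter $X$, with letters $X,Y$, and with letters $X,Y,Z$, respectively. Divide by $\nu$ and use \eqref{eq:sizes}. The outside servers contribute $O(1/\nu)$, and we obtain
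\[
S_1\triangleq2\delta_1\lesssim\sigma,\qquad S_2\triangleq2\delta_1+3\delta_2\lesssim\sigma,\qquad S_3\triangleq2\delta_1+3\delta_2+4\delta_3\lesssim\sigma .
\]
Therefore
\[
0\le\sigma\lesssim\delta_1+\delta_2+\delta_3=\frac{S_1}{6}+\frac{S_2}{12}+\frac{S_3}{4}\lesssim\frac\sigma2 .
\]
It follows that $\sigma\lesssim0$. Each $S_i$ is then $\lesssim0$, while a combination of them with positive weights is $\gtrsim0$. Hence $|S_i|\lesssim0$ and $|\delta_i|\lesssim0$ for $i=1,2,3$. In particular,
\begin{equation}\label{eq:nominal}
H_j\lesssim\beta_X,\ \beta_Y\ \text{or}\ \beta_Z\quad\text{for every server $j$ with letter $X$, $Y$ or $Z$, respectively.}
\end{equation}

\emph{Step 2: proof of \eqref{eq:R}.} Let $\mc B$ consist of the chosen servers of types $X_0,Y_0,Z$ and $E_\tau$, $\tau\in\mc G$. By independence, Step~1 and \eqref{eq:E}, we have $h_{\mc B}(\mc R)\gtrsim\Delta$. Then \eqref{eq:I} gives $h_{\all|\mc B}(\mc R)\lesssim0$. By Lemma~\ref{lem:basic}(i), $h^\Gamma_\all(\mc R)\lesssim h^\Gamma_{\mc B}(\mc R)$ for every $\Gamma$. For $\Gamma=\{a\}$, $\{u,b\}$ and $\{v,c\}$, the only member of $\mc B$ whose data involve $\Gamma$ has type $X_0$, $Y_0$ and $Z$, respectively. Now \eqref{eq:nominal} gives \eqref{eq:R}.

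\emph{Step 3: proof of \eqref{eq:P}.} For each cluster, consider the four deficits
\[
2Pm-h^a_{\mc X}(\mc P),\qquad\beta_Y-h^b_{Y_1}(P),\qquad\beta_Y-h^b_{Y_2}(P),\qquad\beta_Z-h^c_{Z^*}(P).
\]
Each is $\gtrsim0$ by \eqref{eq:nominal}. We claim that the average of each over the clusters is $\lesssim0$. For the first, use \eqref{eq:deliver} with $\Gamma=\{a\}$, keeping the servers $\mc X$ of each cluster together when applying subadditivity. For the next two, use $\Gamma=\{a,b\}$ and $h^{a,b}_{Y_i}=h^b_{Y_i}$. For the last, use $\Gamma=\{a,b,c\}$ and $h^{a,b,c}_{Z^*}=h^c_{Z^*}$. In each case, bound all other servers by \eqref{eq:nominal} and divide by $\nu$. The claim follows because, by \eqref{eq:sizes}, $P\ell_\Gamma/\nu$ is exactly the sum of the bounds in \eqref{eq:nominal} over the contributing servers of one cluster. A cluster that minimizes the sum of the four deficits satisfies \eqref{eq:P}.
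\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tie}]
The pair $\{Y_i,Z^*\}$ is a coalition, so $f(r)=h^{v,c}_{\{Y_i,Z^*\}}(r)$ is nondecreasing and concave. Since $P+1\le n-P$, \eqref{eq:P} and \eqref{eq:R} give
\[
\beta_Z\lesssim h^c_{Z^*}(P)\le f(P)\le f(P+1)\le f(n-P)\lesssim\beta_Z .
\]
By concavity,
\[
f(K)\le f(P+1)+(K-P-1)\big(f(P+1)-f(P)\big)\lesssim\beta_Z .
\]
Hence $h^v_{Z^*}(K)\lesssim\beta_Z=2nm$. Also $h^{v,c}_{Z^*}(K)\ge h^c_{Z^*}(P)\gtrsim\beta_Z$, so
\[
h^v_{Y_i|Z^*}(\mc K)\le h^{v,c}_{Y_i|Z^*}(\mc K)=f(K)-h^{v,c}_{Z^*}(K)\lesssim0 .
\]
Summing over $i$ gives $h^v_{\mc Y|Z^*}(\mc K)\lesssim0$.

The same argument applies to the coalition $\{X_{i,t},Y_i\}$, with $(u,b,\beta_Y)$ in place of $(v,c,\beta_Z)$. It gives $h^u_{Y_i}(K)\lesssim nm$ and $h^u_{X_{i,t}|Y_i}(\mc K)\lesssim0$. Summing over the $Pm$ values of $t$ completes \eqref{eq:tie}.

Finally, $h^{u,b}_{\mc Y}(\mc R)\lesssim\beta_Y$ by \eqref{eq:R}, and $h^{u,b}_{Y_1}(n-P)\ge h^b_{Y_1}(P)\gtrsim\beta_Y$ by \eqref{eq:P}. Thus $h^u_{Y_2|Y_1}(\mc R)\le h^{u,b}_{Y_2|Y_1}(\mc R)\lesssim0$.
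\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
By \eqref{eq:R}, every $j\in\mc X$ has $h^a_j(P)\le h^a_j(n-P)\lesssim1$. Then \eqref{eq:P} and subadditivity give $h^a_{\mc X_i}(\mc P)\gtrsim Pm$. Using \eqref{eq:R} again, together with Lemma~\ref{lem:basic}(iv), we get
\[
h^u_{\mc X_i}(\mc N)-h^u_{\mc X_i}(\mc R)\gtrsim Pm-1,\qquad h^u_{\mc X}(\mc N)-h^u_{\mc X}(\mc R)\gtrsim2Pm-1 .
\]
By \eqref{eq:tie}, we have $h^u_{\mc X_i|Y_i}(\mc K)\lesssim0$, and hence $h^u_{\mc X|\mc Y}(\mc K)\lesssim0$. Lemma~\ref{lem:basic}(iii) now gives
\[
\eta_i(n)-\eta_i(n-P)\gtrsim Pm-1,\qquad y(\mc N)-y(\mc R)\gtrsim2Pm-1 .
\]
The latter is the third claim. Put $\zeta(r)=h^v_{Z^*}(r)$. Since $y=h^v_{\mc Y}$, \eqref{eq:tie} and Lemma~\ref{lem:basic}(iii) also give
\begin{equation}\label{eq:zeta}
\zeta(n)-\zeta(n-P)\gtrsim2Pm-1,\qquad y(\mc K)-y(\mc K\setminus\{k\})\lesssim\zeta(K)-\zeta(n).
\end{equation}

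Let $(f,\mu)$ be either $(\eta_i,m)$ or $(\zeta,2m)$. In both cases $f$ is nondecreasing and concave, $f(0)=0$, $f(K)\lesssim n\mu$, and $f(n)-f(n-P)\gtrsim P\mu-1$. The function $\psi(r)=f(r)-\mu r$ is concave on $[0:n]$ and satisfies
\[
\psi(0)=0,\qquad\psi(n)\lesssim0,\qquad\psi(n)-\psi(n-P)\gtrsim-1 .
\]
In particular, $\psi(n-P)\lesssim1$. Each of the first $n-P$ increments of $\psi$ is at least the average of the last $P$ increments, and so is $\gtrsim-1$. Thus $\psi(n)\gtrsim-(n-P)-1\ge-n$, and concavity gives $\psi(r)\gtrsim-n$ on $[0:n]$.

For $r\le n-P$, the bound on the increments gives $\psi(r)\lesssim\psi(n-P)+n-P\lesssim n$. For $n-P\le r\le n$, concavity gives $\psi(r)\le\frac{r}{n-P}\psi(n-P)\lesssim n$. Finally,
\[
n\mu-n\lesssim f(n)\le f(K)\lesssim n\mu .
\]
For $f=\eta_i$, these bounds give the first claim. For $f=\zeta$, they give $\zeta(K)-\zeta(n)\lesssim n$, and the second claim follows from \eqref{eq:zeta}.
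\end{proof}

\end{document}
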